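\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cw}{\mathbf{c}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{Uniform Accuracy of the Union Bound over Generalized Gaussian Channels: A Transition at the Laplace Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulating a very low word error rate (WER) is expensive. The union bound needs only the weight distribution, but it does not say how accurate it is.
In this paper, we determine when it can replace simulation for all binary linear block codes at once, under BPSK modulation and maximum-likelihood decoding in generalized Gaussian noise with shape parameter $p$.
Take any code and any signal-to-noise ratio (SNR) at which its WER is at most $1/4$, and multiply the signal amplitude by $G>1$.
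The worst relative gap between the union bound and the WER, over all codes and starting SNRs, is $\exp(-\Theta(G^{\min(p,2)}))$ for $p>1$, is $\Theta(1/G)$ for $p=1$, and equals $1$ for $p<1$.
Hence, a code-independent SNR margin that makes the bound accurate exists if and only if $p\ge1$.
For $p>1$, the required margin tends to $0$ dB as the starting SNR grows.
For $p\ge1$, it is exactly $6.02$ dB in the limit of vanishing SNR per symbol, for codes of dimension $k\to\infty$ and starting WER at most $k^{-2}$.
For Gaussian noise, the WER is always at least the union bound times the fourth power of the probability of correct decoding at an SNR $6.02$ dB lower.
For $p\ge1$ and above the margin, a known importance sampling estimator, which requires the weight distribution and a codeword sampler, therefore needs a number of decodings bounded independently of the code and the SNR.
\end{abstract}

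\section{Introduction}
Monte Carlo (MC) simulation needs about $100/P_e$ decodings to estimate a word error rate (WER) $P_e$ within $10\%$. This is out of reach for highly reliable links.
Pan and Mow \cite{pan} addressed the problem for the additive white generalized Gaussian noise (AWGGN) channel, a common model of impulsive noise with shape parameter $p$. They designed an importance sampling (IS) estimator on $L_p$-spheres and derived a sphere bound for the Laplace noise.
To predict the IS gain, they replaced the WER by the leading term of the union bound as the signal-to-noise ratio (SNR) tends to infinity.
This step raises a basic question. From which SNR on is the union bound accurate, and can that SNR be located without knowing the geometry of the code? Where the bound is provably accurate, no rare event has to be simulated.

For a fixed signal set in Gaussian noise, the union bound is known to be asymptotically exact as the SNR grows \cite{alvarado}, at a speed that depends on the set.
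Lower bounds for a given code have been obtained from de Caen's inequality \cite{seguin,cohen}, and \cite{sason} surveys bounds in both directions.
For long codes, exponential tightness has been studied for random ensembles below the critical rate \cite{gallager,domb}, and for arbitrary codes on the binary symmetric and Gaussian channels in connection with the reliability function \cite{bargmcg,barg,burnashev}.
For lattices in Gaussian noise, Chung, Dadush, Liu and Peikert \cite{chung} bound the error probability on both sides by theta series whose noise parameters differ by a factor of two.
Another line of work bounds the weight distribution of a linear code by its performance on some channel \cite{hss,kougang}.
To our knowledge, none of these gives an SNR margin, common to all linear codes, beyond which the ratio of the WER to the union bound is close to one. Nor do they show how such a margin depends on the shape of the noise.

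In this paper, we answer both questions for binary linear codes with BPSK modulation and maximum-likelihood decoding (MLD). The main idea is to bound the overcounting of the union bound by the error probability of the same code on a weaker channel, which we call the midpoint channel. The contributions are as follows.
\begin{itemize}
\item[1.] We determine the worst relative gap of the union bound when the amplitude is $G$ times one at which the WER is at most $1/4$ (Theorem \ref{th:main}). It is $\exp(-\Theta(G^{\min(p,2)}))$ for $p>1$ and $\Theta(1/G)$ for $p=1$. For $p<1$, no margin keeps the bound within a constant factor of the WER.
\item[2.] We find the sharp margin at both ends of the SNR range. For $p>1$, it tends to $0$ dB at high SNR (Theorem \ref{th:high}). For $p\ge1$, it is $6.02$ dB at vanishing SNR, for dimension $k\to\infty$ and starting WER at most $k^{-2}$ (Theorem \ref{th:low}).
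\item[3.] For $p=2$, we prove a converse to the union bound that holds at every SNR and has no unspecified constant (Theorem \ref{th:gauss}).
\item[4.] For $p\ge1$ and above the margin, we bound the number of decodings of the Karp--Luby IS estimator uniformly over codes and SNRs (Corollary \ref{co:is}).
\end{itemize}

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:frame} presents the general framework. The worst-case gap is derived in Section \ref{sec:gap} and the sharp margins in Section \ref{sec:margin}. Section \ref{sec:is} treats the IS gain and a numerical example, and Section \ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}
Let $\mathcal C$ be a binary linear code of length $n$, dimension $k\ge1$ and minimum distance $d$. A word is identified with its support, and $|\cw|$ is its weight. We write
\[
A(x)=\sum_{\cw\in\mathcal C\setminus\{\zero\}}x^{|\cw|}.
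\]
Logarithms are natural. The letter $K$ denotes a positive constant that depends only on $p$ and may change from line to line.

\subsection{AWGGN Channel}
After shifting and rescaling the output, the channel is
\[
Y_i=2ac_i+Z_i,
\]
where the $Z_i$ are independent with density $f(z)\propto e^{-|z|^p}$, $p>0$. The amplitude $a$ equals $1/\alpha$ in the notation of \cite{pan}. Multiplying $a$ by $G$ adds $20\log_{10}G$ dB to the SNR.

Half the log-likelihood ratio of a symbol is
\[
\xi(y)=\tfrac12\left(|y-2a|^p-|y|^p\right).
\]
Put $\xi_i=\xi(Y_i)$, $\xi_i^-=\max(-\xi_i,0)$ and $\xi(\cw)=\sum_{i\in\cw}\xi_i$. The decoder minimizes $\xi(\cw)$ and breaks ties by a uniformly random ordering of the codewords. Its WER $P_e(a)$ is then the same for every codeword, and $\zero$ is sent unless stated otherwise.

\subsection{Union Bound and Its Relative Gap}
Let $E_\cw$ be the event that $\cw\ne\zero$ is preferred to $\zero$. Its probability is the pairwise error probability (PEP) $P_w$, where $w=|\cw|$. We have $P_1=\Pr(Z>a)$ and $P_w\ge P_1^w$. The union bound and its relative gap are
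\[
U(a)=\sum_{\cw\ne\zero}P_{|\cw|},\qquad \delta(a)=1-\frac{P_e(a)}{U(a)}\in[0,1).
\]
Our main object is the worst-case gap at margin $G$,
\begin{equation}
\Delta_p(G)=\sup\left\{\delta(Ga_0):\ \mathcal C \text{ binary linear},\ a_0>0,\ P_e(a_0)\le\tfrac14\right\}.
\end{equation}
The hypothesis $P_e(a_0)\le1/4$ concerns an event that is not rare, so it is cheap to test by MC simulation.

\subsection{Single-Letter Quantities}
Define $\psi(\lambda)=\ln\E e^{-\lambda\xi(Z)}$, the Bhattacharyya parameter $B=e^{-b}=e^{\psi(1)}$, and the divergence $D=2\E\xi(Z)$ between the two output laws. The usual tilted density is
\[
t(y)=\frac{\sqrt{f(y)f(y-2a)}}{B}=\frac{f(y)e^{-\xi(y)}}{B}.
\]
Put $\beta=\int\sqrt{ft}=e^{\psi(1/2)+b/2}$. Under $t$, the variable $\xi$ is symmetric about zero. If $S_w$ is a sum of $w$ independent copies of it, a change of measure gives
\begin{equation}\label{eq:pep}
P_w=\tfrac12B^w\,\E_t e^{-|S_w|}\le B^w .
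\end{equation}
Finally, let $s(a)=a^2$ for $a\le1$ and $s(a)=a^p$ for $a\ge1$.

\begin{lemma}\label{le:single}
Let $p\ge1$ and $J=p^2\E|Z|^{2p-2}$.
\begin{itemize}
\item[(a)] As $a\to0$, we have $\xi(y)/a\to-p\,\mathrm{sgn}(y)|y|^{p-1}$ for $y\ne0$, and $\psi''(\lambda)\sim Ja^2$ uniformly for $0\le\lambda\le4$. Moreover, $b\sim Ja^2/2$, $D\sim2Ja^2$, $-\ln\beta\sim Ja^2/8$ and $\psi(4)\sim4Ja^2$.
\item[(b)] As $a\to\infty$, we have $b\sim-\ln P_1\sim a^p$ and, for fixed $0<\lambda<2$,
\[
\psi(\lambda)/a^p\to-\min_u\left[(1-\tfrac\lambda2)|u|^p+\tfrac\lambda2|u-2|^p\right].
\]
\item[(c)] For all $a$, $s(a)/K\le b\le D\le Ks(a)$. If $p>1$, then $\beta\le B^\mu$ for all $a$, for some $\mu=\mu(p)\in(0,1]$. If $p=1$, this holds on each range $a\le a_1$, with $\mu$ depending on $a_1$.
\item[(d)] For each $\gamma>0$ there is $K_\gamma$ such that $P_w\ge B^{(1+\gamma)w}/K_\gamma$ for all $a$ and $w$. For small enough $a$ and all $w$, also $P_w\ge B^w/(K(1+\sqrt{wb}))$.
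\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:single}.
\end{proof}

\section{General Framework}\label{sec:frame}
In this section, we bound the gap by the performance on a weaker channel, and we bound the weight distribution by the performance at the starting SNR. Both steps hold for every $p>0$.

\subsection{Midpoint Channel}
The \emph{midpoint channel} is the memoryless channel with output density $f$ on input $0$ and $t$ on input $1$. Let $T_\cw$ be its output law on input $\cw$, so that $T_\zero$ is the law of $\mathbf Y$. Since $dT_\zero/dT_\cw=B^{|\cw|}e^{\xi(\cw)}$ and $\xi(\cw)\le0$ on $E_\cw$, every measurable set $F$ satisfies
\begin{equation}\label{eq:change}
\Pr(E_\cw\cap\{\mathbf Y\in F\})\le B^{|\cw|}\,T_\cw(F).
\end{equation}
Let $F_\cw$ be the event that $\xi(\cw')\le0$ for some codeword $\cw'\notin\{\zero,\cw\}$.

\begin{lemma}\label{le:mid}
Let $\mathbf X$ be a nonzero codeword drawn with probability $B^{|\cw|}/A(B)$, and let $\epsilon_{\rm mid}$ be the least error probability in recovering $\mathbf X$ from the output of the midpoint channel. Then
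\begin{equation}\label{eq:mid}
U-P_e\le A(B)\,\epsilon_{\rm mid}\le A(B)A(\beta).
\end{equation}
Furthermore,
\begin{equation}\label{eq:conflict}
U-P_e\le\sum_{\cw\ne\zero}\Pr(E_\cw\cap F_\cw).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal D_\cw$, $\cw\neq\zero$, be the regions of an optimal decoder for $\mathbf X$. The events $E_\cw\cap\{\mathbf Y\in\mathcal D_\cw\}$ are disjoint, and each implies a word error. By (\ref{eq:change}),
\[
P_e\ge U-\sum_{\cw\ne\zero}B^{|\cw|}\left(1-T_\cw(\mathcal D_\cw)\right)=U-A(B)\epsilon_{\rm mid}.
\]
The Bhattacharyya coefficient of $T_\cw$ and $T_{\cw'}$ is $\beta^{|\cw+\cw'|}$. Thus MLD on the midpoint channel errs with probability at most $A(\beta)$ on every input, and $\epsilon_{\rm mid}\le A(\beta)$. Finally, the events $E_\cw\setminus F_\cw$ are disjoint, which gives (\ref{eq:conflict}).
\end{proof}

\subsection{Weight Distribution of a Decodable Code}
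The next lemma is an elementary relative of the bounds in \cite{chung,hss}.

\begin{lemma}\label{le:spec}
Suppose $P_e(a_0)\le1/4$, and put $\lambda_0=\frac43D(a_0)$. Then
\[
A(e^{-\lambda_0})\le1,\qquad \lambda_0d\ge\tfrac23,\qquad A(P_1(a_0))\le\tfrac13 .
\]
\end{lemma}
\begin{proof}
Let $q_\cw$ be the probability of decoding to $\cw$ when $\zero$ is sent at amplitude $a_0$. When $\cw$ is sent, the same event has probability at least $3/4$. The data processing inequality gives $|\cw|D(a_0)\ge\frac34\ln(1/q_\cw)-\ln2$. Hence
\[
\tfrac14\ge\sum_{\cw\ne\zero}q_\cw\ge2^{-4/3}A(e^{-\lambda_0}),
\]
which proves the first claim. The output laws of $\zero$ and of a weight-$d$ codeword have total variation distance at least $1/2$. Pinsker's inequality gives $dD(a_0)\ge1/2$, the second claim.

The two output densities of a symbol have common mass $\epsilon=2P_1(a_0)$. The channel is therefore a degraded version of the erasure channel with erasure probability $\epsilon$. Let $S$ be the erased set, and let $1/g(S)$ be the number of codewords contained in $S$. The optimal erasure decoder succeeds with probability $\E g(S)$, so $\E g(S)\ge3/4$. One more erasure at most doubles $1/g$. Consequently,
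\[
1=\sum_{\cw\in\mathcal C}\E\left[1_{\{\cw\subseteq S\}}g(S)\right]=\sum_{\cw\in\mathcal C}\epsilon^{|\cw|}\E g(S\cup\cw)\ge\left(1+A(\epsilon/2)\right)\E g(S),
\]
and the third claim follows.
\end{proof}

We shall use these bounds in the following form. If $A(\theta)\le1$ and $x\le\theta$, then
\begin{equation}\label{eq:tail}
\sum_{|\cw|\ge w}x^{|\cw|}\le(x/\theta)^w\quad(w>0),\qquad A(x)\le(x/\theta)^d .
\end{equation}

\section{Worst-Case Gap for the AWGGN Channel}\label{sec:gap}
In this section, we prove the main result.

\begin{theorem}\label{th:main}
Let $\bar p=\min(p,2)$. For every $G>1$,
\begin{align*}
e^{-KG^{\bar p}}\le\Delta_p(G)&\le Ke^{-G^{\bar p}/K}&&\text{if }p>1,\\
1/G\le\Delta_p(G)&\le K/G&&\text{if }p=1,\\
\Delta_p(G)&=1&&\text{if }0<p<1 .
\end{align*}
\end{theorem}

The proof occupies the next three subsections. For the upper bounds we may assume that $G$ is large, by increasing $K$. Let $a=Ga_0$ and $\varepsilon=\lambda_0/b$, where $b=b(a)$. Since $s(a)\ge G^{\bar p}s(a_0)$, Lemmas \ref{le:single}(c) and \ref{le:spec} give, for $p\ge1$,
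\begin{equation}\label{eq:eps}
A(B^\varepsilon)\le1,\qquad\varepsilon\le KG^{-\bar p},\qquad bd\ge\frac2{3\varepsilon}\ge\frac{G^{\bar p}}K .
\end{equation}

\subsection{Shape Parameter $p>1$}
Take $\mu$ from Lemma \ref{le:single}(c), and let $G$ be so large that $\varepsilon\le\mu/8$. By (\ref{eq:mid}) and (\ref{eq:tail}), $U-P_e\le B^{(1-\varepsilon)d}B^{(\mu-\varepsilon)d}$. By Lemma \ref{le:single}(d), $U\ge P_d\ge B^{(1+\mu/4)d}/K$. Therefore,
\begin{equation}\label{eq:pgt1}
\delta(a)\le Ke^{-\mu bd/2}\le Ke^{-G^{\bar p}/K}.
\end{equation}

For the lower bound, take the direct sum of two repetition codes of length $r$. Here $P_e=2P_r-P_r^2$ and $U\ge2P_r$, so $\delta\ge P_r/2$.

With $r=1$ and a constant $a_0$ such that $P_1(a_0)\le1/8$, we get $\delta(Ga_0)\ge e^{-KG^p}$. Alternatively, let $ra_0^2$ be a large constant and let $r$ be so large that $Ga_0\le1$. Then $P_r(a_0)\le e^{-rb(a_0)}\le1/8$ and $rb(Ga_0)\le KG^2$, so Lemma \ref{le:single}(d) gives $\delta(Ga_0)\ge e^{-KG^2}$. One of the two choices gives the stated bound.

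\subsection{Laplace Noise, $p=1$}
For bounded $a$, the proof of (\ref{eq:pgt1}) applies unchanged. For large $a$, the midpoint channel is too weak, and the upper bound is proved from (\ref{eq:conflict}) in Appendix \ref{app:laplace}.

We now prove the lower bound. For $p=1$, we have $P_1=e^{-a}/2$ and $B=(1+a)e^{-a}$, and $\xi(Z)$ has the law
\begin{equation}\label{eq:law}
\tfrac12e^{x-a}\,\nu(dx),
\end{equation}
where $\nu$ is the Lebesgue measure on $[-a,a]$ plus unit atoms at $\pm a$.

Consider the single parity-check code of length $n$. An error requires $\xi_i+\xi_j\le0$ for some $i\ne j$. Either two of the $\xi_i$ are nonpositive, or one of them is at most minus the minimum of the others, which are all positive. Thus, for every $p$,
\begin{equation}\label{eq:spc}
P_e\le n^2P_1^2+n\Pr(\xi_1\le-M,\ M>0),\qquad M=\min_{j\ge2}\xi_j .
\end{equation}
Choose $n=\lfloor e^{a_0}/2\rfloor$, so that $P_e(a_0)\le nP_1(a_0)\le1/4$. At amplitude $a=Ga_0$, we have $\Pr(\xi_1\le-x)=e^{-a-x}/2$ for $0\le x\le a$, and
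\[
e^{-M}1_{\{M>0\}}\le ne^{-a}+\sum_{j\ge2}e^{-\xi_j}1_{\{0<\xi_j<a-\ln n\}}.
\]
By (\ref{eq:law}), each term of the sum has mean $e^{-a}(a-\ln n)/2$. Hence
\[
P_e(a)\le\tfrac14n^2e^{-2a}\left(a-a_0+O(1)\right).
\]
On the other hand, (\ref{eq:pep}) and (\ref{eq:law}) give
\[
P_2\ge\tfrac18e^{-2a}\iint_{[-a,a]^2}e^{-|x+x'|}\,dx\,dx'\ge\tfrac14e^{-2a}(2a-1).
\]
Since $U\ge\binom n2P_2$, we conclude that
\begin{equation}\label{eq:lapl}
\liminf_{a_0\to\infty}\delta(Ga_0)\ge1/G .
\end{equation}

\subsection{Shape Parameter $p<1$}
We use the same code, now with $n$ fixed and $a\to\infty$. Put $H=(2a)^p$. If $Z_1\in[2a,2a+1]$, $Z_2\in[1,2]$ and $a\ge1$, then $2\xi_1\le1-H$ and $2\xi_2<H-1$. As $(2a+1)^p\le H+1$, it follows that
\begin{equation}\label{eq:p2}
U\ge\binom n2P_2\ge n^2e^{-H}/K .
\end{equation}

For $y\le a$, we have $|y|^p+|y-2a|^p-H\ge(2-2^p)|y|^p$. This is clear for $y<0$. For $0\le y\le a$, it holds because $(x+y)^p-x^p\le(2^p-1)y^p$ when $x\ge y$. Therefore,
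\begin{equation}\label{eq:dom}
f(y)e^{H/2-\xi(y)}\le Ke^{-(2-2^p)|y|^p/2},\qquad y\le a.
\end{equation}
Let $\tau(r)$ be the integral of the right-hand side over $|y|>r$. By (\ref{eq:dom}) and the symmetry about $y=a$, we have $B\le Ke^{-H/2}$. Subadditivity gives $H/2-\xi(y)\le|y|^p$. Separating the coordinates with $|Z_j|\le r$ from the others, we obtain
\[
\E\left[e^{-M}1_{\{M>0\}}\right]\le e^{-H/2}\left(e^{r^p}+n\tau(r)\right).
\]

Insert the Chernoff bound $\Pr(\xi_1\le-x)\le Be^{-x}$ into (\ref{eq:spc}). The first term there is negligible, since $P_1^2=e^{-2a^p(1+o(1))}=o(e^{-H})$. With (\ref{eq:p2}), we get
\[
\limsup_{a\to\infty}\frac{P_e(a)}{U(a)}\le K\left(\frac{e^{r^p}}n+\tau(r)\right).
\]
The right-hand side is arbitrarily small if $r$ and then $n$ are large. Since $P_e(a/G)\to0$, we have $\Delta_p(G)=1$. This completes the proof of Theorem \ref{th:main}.

The last argument used only the minimum-weight codewords. Thus, for $p<1$, the approximation of the WER by the minimum-weight term can be off by an arbitrarily large factor, even for a fixed code at infinite SNR. The gain analysis in \cite{pan} assumes $p\ge1$ and is not affected.

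\section{Sharp SNR Margins}\label{sec:margin}
The constants in Theorem \ref{th:main} are not explicit. In this section, we determine the margin at high SNR and at low SNR, and then treat the Gaussian noise at every SNR.

\subsection{High SNR}
For $p>1$, any positive margin suffices once the starting SNR is high. By (\ref{eq:lapl}), this fails for the Laplace noise.

\begin{theorem}\label{th:high}
Let $p>1$ and $G>1$. There are $a_1,\omega>0$, depending only on $p$ and $G$, with the following property. If a binary linear code has $P_e(a_0)\le1/4$ for some $a_0\ge a_1$, then $\delta(a)\le e^{-\omega a^pd}$ for all $a\ge Ga_0$.
\end{theorem}
\begin{proof}
All $o(\cdot)$ terms refer to $a_0\to\infty$ and are uniform in the code and in $a\ge Ga_0$. Put $\eta=(1-G^{-p})/2$, $L=3/\eta$ and $\theta=B^{1-\eta}$. By Lemma \ref{le:single}(b), $\theta\le P_1(a_0)$ for large $a_0$. Hence $A(\theta)\le1$ by Lemma \ref{le:spec}, and $B^d\le A(B)\le B^{\eta d}$. We split the sum in (\ref{eq:conflict}) into three classes.

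\emph{Heavy codewords}, with $|\cw|>Ld$, contribute at most $B^{3d}\le B^{2d}A(B)$ by (\ref{eq:tail}). Thus the other codewords carry at least half of $A(B)$. Since $P_w\ge P_1^w=B^{(1+o(1))w}$, this also shows that
\begin{equation}\label{eq:Ulow}
U\ge A(B)e^{-o(bd)}.
\end{equation}

\emph{Decomposable codewords} are those with $|\cw'\setminus\cw|\le\eta d/4$ for some codeword $\cw'\notin\{\zero,\cw\}$. Such a $\cw$ is the sum of the nonzero codewords $\cw'$ and $\cw+\cw'$, whose weights add up to $|\cw|+2|\cw'\setminus\cw|$. This class contributes at most $B^{-\eta d/2}A(B)^2\le B^{\eta d/2}A(B)$.

Let $\cw$ be a \emph{remaining codeword}, of weight $w\le Ld$. For a linear code $\mathcal C'$ of length $n'$, the MacWilliams identity reads
\[
\sum_{\mathbf y\in\mathbf x+\mathcal C'}\theta^{|\mathbf y|}=\frac1{|\mathcal C'^\perp|}\sum_{\mathbf v\in\mathcal C'^\perp}(-1)^{\mathbf v\cdot\mathbf x}(1-\theta)^{|\mathbf v|}(1+\theta)^{n'-|\mathbf v|},
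\]
so the sum is largest for $\mathbf x=\zero$. The codewords with a given restriction to $\cw$ form a coset of the code shortened on $\cw$, and there are at most $2^w$ restrictions. Thus $\sum_{\cw'\in\mathcal C}\theta^{|\cw'\setminus\cw|}\le2^w(1+A(\theta))\le2^{w+1}$. As $\cw$ is not decomposable,
\[
\sum_{\cw'\notin\{\zero,\cw\}}B^{|\cw'\setminus\cw|}\le2^{w+1}B^{\eta^2d/4}.
\]
Condition on the outputs in $\cw$, and let $N=\sum_{i\in\cw}\xi_i^-$. The event $\xi(\cw')\le0$ then has probability at most $e^NB^{|\cw'\setminus\cw|}$ by the Chernoff bound. Using $\min(1,x)\le x^\tau$ for $0<\tau<1$, we get
\[
T_\cw(F_\cw)\le\left(2^{w+1}B^{\eta^2d/4}\right)^\tau\left(\E_te^{\tau\xi^-}\right)^w .
\]
By symmetry and Lemma \ref{le:single}(b), $\E_te^{\tau\xi^-}\le1+e^{\psi(1-\tau)+b}=e^{b(h(\tau)+o(1))}$, where
\[
h(\tau)=1-\min_u\tfrac12\left[(1+\tau)|u|^p+(1-\tau)|u-2|^p\right]\ge0 .
\]
If $u_\tau$ is the minimizer, then $h(\tau)\le\frac\tau2(|u_\tau-2|^p-|u_\tau|^p)$. Strict convexity gives $u_\tau\to1$ as $\tau\to0$, so $h(\tau)/\tau\to0$. Fix $\tau$ with $Lh(\tau)\le\tau\eta^2/8$. By (\ref{eq:change}), the third class contributes at most $A(B)e^{-bd(\tau\eta^2/8-o(1))}$.

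Adding the three bounds and dividing by (\ref{eq:Ulow}) proves the theorem.
\end{proof}

\subsection{Low SNR}
At low SNR, the midpoint channel behaves like the original channel at half the amplitude.

\begin{theorem}\label{th:low}
Let $p\ge1$. Consider sequences of binary linear codes and amplitudes with $k\to\infty$, $a_0\to0$ and $P_e(a_0)\le k^{-2}$. If $G>2$, then $\delta(Ga_0)\to0$ for every such sequence. If $1<G<2$, then $\delta(Ga_0)\to1$ for some such sequence.
\end{theorem}
\begin{proof}
Let $G>2$ and $a=Ga_0$. For a binary-input channel with densities $V_0,V_1$, let $I(q)$ be the mutual information when input $1$ has probability $q$. Then $I(0)=I(1)=0$ and
\[
-I''(q)=\int\frac{(V_1-V_0)^2}{qV_1+(1-q)V_0}.
\]
This expression is convex in $q$. For the AWGGN channel at $a_0$, it is therefore at most its endpoint value $e^{\psi(4)}-1\sim4Ja_0^2$, with $\psi$ taken at $a_0$. For the midpoint channel at $a$, put $\rho=e^{b-\xi(Z)}$. The expression is at least $\E[(\rho-1)^2/\max(\rho,1)]$, which is at least $(J-o(1))G^2a_0^2$ by Fatou's lemma.

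Hence, for small $a_0$, the midpoint channel has the larger $I(q)$ for every $q$. It is more capable in the sense of \cite{korner}. The comparison extends to every input distribution on $\{0,1\}^n$: exchange the channels one coordinate at a time, and apply the chain rule conditioned on the other outputs.

Take $\mathbf X$ as in Lemma \ref{le:mid}. Since $1-x\le-\ln x$, the least error probability is at most the conditional entropy. With Fano's inequality,
\[
\epsilon_{\rm mid}\le H(\mathbf X|\mathbf Y_{\rm mid})\le H(\mathbf X|\mathbf Y_{a_0})=O(1/k).
\]
Also $\epsilon_{\rm mid}\le A(\beta)\le2^ke^{-bd/K}$. Next, $H(\mathbf X)=b\E|\mathbf X|+\ln A(B)\le k$ and $A(B)\ge B^d$, so $b\E|\mathbf X|\le k+bd$. Lemma \ref{le:single}(d) and Jensen's inequality give $A(B)/U\le K\sqrt{k+bd}$. By (\ref{eq:mid}),
\[
\delta(a)\le K\sqrt{k+bd}\,\min\left(1/k,\ 2^ke^{-bd/K}\right).
\]
This tends to zero. Use the first entry if $bd\le k^{3/2}$ and the second otherwise.

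Now let $1<G<2$. Take the simplex code of dimension $k$, repeat each coordinate $r$ times, and let $a=\alpha_0/\sqrt r$. Let $r\to\infty$ with $k$ and $\alpha_0$ fixed. By Lemma \ref{le:single}(a) and the Lindeberg theorem, whose condition follows from (\ref{eq:env}), the sums of $\xi_i$ over the repetitions become independent Gaussians with mean and variance $J\alpha_0^2$.

The $\xi(\cw)$ then have mean and variance $v=2^{k-1}J\alpha_0^2$ and covariance $v/2$. In the limit, with independent standard Gaussians $N_\cw$,
\[
P_e=\Pr\left(\max_{\cw\ne\zero}N_\cw\ge\ell+N_\zero\right),\qquad U=(2^k-1)Q(\ell/\sqrt2),
\]
where $Q$ is the Gaussian tail function and $\ell=\sqrt{2v}$ is proportional to the amplitude.

Put $\ell=g\ell_0$, with $\ell_0=\sqrt{2k\ln2}$ and $1<g<2$. The event $\ell+N_\zero<\ell_0$ has probability at most $2^{-k(g-1)^2}$. The event $N_\cw\ge\ell+N_\zero\ge\ell_0$ is a convex set at squared distance $\ell_0^2+(\ell-\ell_0)^2$ from the origin, so its probability is at most $2^{-k}2^{-k(g-1)^2}$. Hence
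\[
P_e\le2\cdot2^{-k(g-1)^2},\qquad P_e/U\le2^{-k(2-g)^2/2+o(k)}.
\]
Fix $g_0\in(1,2/G)$. Apply the first bound with $g=g_0$ and the second with $g=Gg_0$, and let $r=r(k)$ grow fast enough.
\end{proof}

\subsection{Gaussian Noise, $p=2$}
Here the midpoint channel is exactly the channel at half the amplitude. A geometric argument then removes all asymptotics.

\begin{theorem}\label{th:gauss}
For $p=2$, every binary linear code and every $a>0$,
\begin{equation}\label{eq:gauss}
\left(1-P_e(a/2)\right)^4\,U(a)\le P_e(a)\le U(a).
\end{equation}
\end{theorem}
\begin{proof}
Rescale so that the noise has the standard Gaussian measure $\gamma_n$ and the signals $\mathbf x_\cw$ are a positive multiple of the codewords. Let $V_\cw$ be the Voronoi regions, and put $\Omega_\cw=(V_\cw-\mathbf x_\cw)/2$. Each $\Omega_\cw$ is convex and has measure $P=1-P_e(a/2)$. By linearity, it is the image of $\Omega_\zero$ under the sign change on the coordinates of $\cw$.

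If a set $S$ has Gaussian measure $q>0$, the conditioned law has divergence $\ln(1/q)$ from the Gaussian law. Its mean therefore has norm at most $\sqrt{2\ln(1/q)}$. A change of variables and Jensen's inequality give, in any dimension $j$,
\begin{equation}\label{eq:shift}
\gamma_j(S+\mathbf u)\ge\exp\left(-\tfrac12\left(\sqrt{2\ln(1/q)}+\|\mathbf u\|\right)^2\right).
\end{equation}

Let $\mathbf m$ be the mean of $\gamma_n$ conditioned on $\Omega_\zero$, so that $\|\mathbf m\|\le\sqrt{2\ln(1/P)}$. The sets
\[
\mathcal D_\cw=\tfrac12V_\cw+\mathbf m=\tfrac12\mathbf x_\cw+\mathbf m+\Omega_\cw
\]
are disjoint up to null sets. Fix $\cw\ne\zero$, and let $\mathbf e=\mathbf x_\cw/\|\mathbf x_\cw\|$ and $\rho=\|\mathbf x_\cw\|/2$. Up to a null set, $E_\cw$ is the half-space $\langle\mathbf y,\mathbf e\rangle\ge\rho$. Write $\mathbf m=-z_0\mathbf e+\mathbf u$ with $\mathbf u\perp\mathbf e$. By the sign change, $z_0$ is the mean of $\langle\mathbf y,\mathbf e\rangle$ under $\gamma_n$ conditioned on $\Omega_\cw$.

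Consider the slices $S(z)=\{\mathbf y\perp\mathbf e:\mathbf y+z\mathbf e\in\Omega_\cw\}$. They increase with $z$, because $\langle\mathbf e,\mathbf x_\cw-\mathbf x_{\cw'}\rangle\ge0$ for all $\cw'$. The function $q(z)=\gamma_{n-1}(S(z))$ is log-concave, as a marginal of a log-concave function \cite{prekopa}. Let $\phi$ be the standard Gaussian density. The probability density $q\phi/P$ has mean $z_0$, so
\[
\ln q(z_0)\ge\int\frac{q\phi}P\ln q=\ln P+\int\frac{q\phi}P\ln\frac{q\phi/P}{\phi}\ge\ln P .
\]
For $z\ge0$, the slice of $\mathcal D_\cw$ at height $\rho+z$ is $S(z_0+z)+\mathbf u$, which contains $S(z_0)+\mathbf u$. By (\ref{eq:shift}), its measure is at least $P^4$. Thus $\gamma_n(\mathcal D_\cw\cap E_\cw)\ge P^4P_{|\cw|}$. Summing over these disjoint error events proves the lower bound.
\end{proof}

By the second part of Theorem \ref{th:low}, inequality (\ref{eq:gauss}) becomes false if $a/2$ is replaced by $a/G$ with $1<G<2$, whatever fixed exponent replaces $4$.

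\section{IS Gain and Numerical Example}\label{sec:is}
In this section, we translate the results into sample sizes. As in \cite{pan}, the cost is the number of decodings needed for relative error $\kappa$.

\subsection{IS Gain}
Suppose that the weight distribution is known and that a uniform codeword of a given weight can be drawn. Consider the following form of the Karp--Luby estimator \cite{klm}; see also \cite{owen}.
\begin{itemize}
\item[1.] Draw $\cw\ne\zero$ with probability $P_{|\cw|}/U$.
\item[2.] Draw the channel output and the tie-breaking order conditioned on $E_\cw$.
\item[3.] Decode. Return $U$ if the decision is $\cw$, and $0$ otherwise.
\end{itemize}

\begin{corollary}\label{co:is}
This estimator is unbiased, and its IS gain over MC simulation is $(1-P_e)/(U\delta)$. For each $p\ge1$ there is $G_p$ such that $\lceil\kappa^{-2}\rceil$ decodings suffice for every binary linear code with $P_e(a_0)\le1/4$ and every $a\ge G_pa_0$. For $p=2$, $\lceil\kappa^{-2}(1-P_e(a/2))^{-4}\rceil$ decodings suffice at every $a$. For $p<1$, no margin bounds the sample size of this estimator uniformly over codes and SNRs.
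\end{corollary}
\begin{proof}
A decision for $\cw$ implies $E_\cw$, so the value $U$ is returned with probability $P_e/U=1-\delta$. One sample has relative variance $\delta/(1-\delta)$, against $(1-P_e)/P_e$ for MC simulation. Now apply Theorems \ref{th:main} and \ref{th:gauss}.
\end{proof}

For comparison, the sample size of the optimal radial estimator of \cite{pan} is unbounded as $a\to\infty$ for every fixed code with $n\ge2$, if $p>1$. In the notation of that paper, $1+\kappa^2N_{\rm IS}=(\int\sqrt{\theta(r)}g(r)dr)^2/P_e^2$, where the error ratio $\theta(r)$ does not depend on the SNR. By strict convexity, the error region meets the sphere of radius $d^{1/p}$ in finitely many points. Hence $\bar\theta=\sup_{r\le r_1}\theta(r)$ tends to $0$ as $r_1\downarrow d^{1/p}$. For fixed $r_1>d^{1/p}$, radii above $r_1$ have probability $o(P_1^d)=o(P_e)$. It follows that $1+\kappa^2N_{\rm IS}\ge(1-o(1))/\bar\theta$. That estimator, however, needs no weight distribution and applies to any decoder.

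\subsection{Numerical Example}
Since $P_e(a/2)\le U(a/2)$, Theorem \ref{th:gauss} can be applied with no simulation at all. Consider the $(31,11)$ BCH code, whose weight distribution is listed in \cite[Table I]{pan}, in Gaussian noise at $E_b/N_0=9$ dB. Direct evaluation gives $U(a)\approx3.48\times10^{-13}$ and $U(a/2)<0.016$. Therefore,
\[
3.2\times10^{-13}\le P_e(a)\le3.5\times10^{-13}.
\]
MC simulation would need about $3\times10^{14}$ decodings for a relative error of $10\%$.

\section{Conclusion}\label{sec:con}
In this paper, the accuracy of the union bound under MLD was studied uniformly over binary linear codes. A fixed SNR margin above the point where the WER is $1/4$ makes the bound accurate exactly when $p\ge1$. The worst-case gap decays as $\exp(-\Theta(G^{\min(p,2)}))$ for $p>1$, and only as $1/G$ for the Laplace noise. Every upper bound lying between the WER and the union bound, including the sphere bound of \cite{pan}, inherits these guarantees.

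We have not determined the sharp margin at intermediate SNR for $p\ne2$, nor the best exponent in (\ref{eq:gauss}). The results do not cover suboptimal decoders such as the sum-product algorithm.

\appendices
\section{Proof of Lemma \ref{le:single}}\label{app:single}
(a) The limit of $\xi(y)/a$ is a derivative. For $a\le1$, the mean value theorem gives
\begin{equation}\label{eq:env}
|\xi(y)|\le pa(|y|+2)^{p-1}.
\end{equation}
The quantity $\psi''(\lambda)$ is the variance of $\xi$ under the density proportional to $fe^{-\lambda\xi}$. By (\ref{eq:env}) and dominated convergence, $\psi''(\lambda)/a^2\to J$ uniformly on $[0,4]$. Since $\psi(0)=\psi(2)=0$, we get
\[
\psi(\lambda)=\tfrac12Ja^2\left(\lambda(\lambda-2)+o(1)\right),\qquad D=-2\psi'(0)\sim2Ja^2 .
\]
The remaining estimates follow by substitution.

(b) Substitute $y=au$ in the integrals and apply Laplace's principle. At $\lambda=1$, the minimum equals $1$ by convexity.

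(c) Jensen's inequality gives $b\le D/2$. Also $D=\E|Z-2a|^p-\E|Z|^p\le Ka^p$ for $a\ge1$. The functions $b$, $D$ and $-\ln\beta$ are continuous and positive. By (a) and (b), it remains to bound $-\ln\beta$ from below as $a\to\infty$ when $p>1$. By (b),
\[
\frac{-\ln\beta}{a^p}\to\min_u\left[\frac{|u|^p}2+\left(\frac{|u|^p+|u-2|^p}4-\frac12\right)\right].
\]
Both terms are nonnegative. The first vanishes only at $u=0$, and the second only at $u=1$. Hence the limit is positive.

(d) For $a$ above some $a_\gamma$, use $P_w\ge P_1^w\ge B^{(1+\gamma)w}$. For $a\le a_\gamma$, we have $\psi''(1)\le K'b$ with $K'$ depending on $p$ and $\gamma$. Then (\ref{eq:pep}) and Jensen's inequality give $P_w\ge\frac12B^we^{-\sqrt{K'wb}}$, and $\sqrt{K'wb}\le\gamma wb+K'/(4\gamma)$.

For the last claim, first let $w$ be even. Then $S_w$ is distributed as $S'-S''$, with $S',S''$ independent, identically distributed, centered, and of variance $\sigma^2\le Kwb$. The interval $[-2\sigma,2\sigma]$ carries mass at least $3/4$ and is covered by at most $4\sigma+1$ unit intervals. The Cauchy--Schwarz inequality gives $\Pr(|S_w|\le1)\ge(3/4)^2/(4\sigma+1)$. For odd $w$, add one more term, which lies in $[-1,1]$ with probability at least $1/2$ when $a$ is small. Now apply (\ref{eq:pep}).

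\section{Upper Bound of Theorem \ref{th:main} for the Laplace Noise}\label{app:laplace}
Put $\Lambda=1+\lambda_0$. Since $b\le a$, (\ref{eq:eps}) gives $\lambda_0/a\le K/G$. The case of bounded $a$ is covered by (\ref{eq:pgt1}). We may thus assume that $\Lambda/a$ is below any chosen absolute constant. In particular, we assume
\[
\Lambda\le a/40,\qquad b-\lambda_0\ge a/2 .
\]

We first bound the PEP from below. In (\ref{eq:law}), keep only the Lebesgue part of $\nu$. Require the first $w-1$ partial sums to lie in $[-a/2,a/2]$ and the last one in $[-a/2,0)$. All increments then lie in $[-a,a]$, and we obtain
\begin{equation}\label{eq:Pw}
P_w\ge\tfrac12\left(e^{-a}/2\right)^wa^{w-1}\ge\frac{(B/4)^w}{2a}.
\end{equation}

Write $|\cw|=w=d+j$, and call $\cw$ heavy if $ja>8\Lambda d$. For a heavy codeword, $ja\ge\max(a,8d)$ and $(\lambda_0+\ln4)d\le ja/4$. Using $A(e^{-\lambda_0})\le1$ and (\ref{eq:Pw}), with the maximum taken over heavy $j$,
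\begin{equation}\label{eq:heavy}
\frac1{P_d}\sum_{\cw\text{ heavy}}B^{|\cw|}\le2a\max_je^{(\lambda_0+\ln4)d-(b-\lambda_0)j}\le2a\max_je^{-ja/4}\le2ae^{-a/8}e^{-d}.
\end{equation}

Now let $\cw$ be a nonzero codeword that is not heavy, and condition on the outputs in $\cw$. Put
\[
S=\xi(\cw),\qquad V=\sum_{i\in\cw}(a-|\xi_i|),\qquad N=\sum_{i\in\cw}\xi_i^-=\frac{wa-V-S}2 .
\]
For $\cw'\notin\{\zero,\cw\}$, the inequality $|\cw+\cw'|\ge d$ gives $|\cw'\setminus\cw|\ge(|\cw'|-j)/2$. By (\ref{eq:law}),
\[
\E e^{-\xi/2}=\tfrac12e^{-a/2}(3-e^{-a})\le e^{-(a-1)/2}.
\]
The Chernoff bound and (\ref{eq:tail}) show that the conditional probability of $F_\cw$ is at most
\begin{equation}\label{eq:cond}
e^{N/2+(a-1)j/4}A\left(e^{-(a-1)/4}\right)\le e^{-(V+S)/4+aj/2+\Lambda d}\le e^{5\Lambda w-(V+S)/4}.
\end{equation}

Suppose $w=1$, so that $d=1$. On $E_\cw$ we have $V+S=a+2S$. Integrating (\ref{eq:cond}) against (\ref{eq:law}) over $S\le0$ gives
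\[
\Pr(E_\cw\cap F_\cw)/P_1\le2e^{5\Lambda-a/4}\le2e^{-a/8}.
\]

Suppose $w\ge2$. Applying $\min(1,x)\le x^{1/\Lambda}$ to (\ref{eq:cond}), we get
\[
\Pr(E_\cw\cap F_\cw)\le\left(e^{-a}/2\right)^we^{5w}\int_{S\le0}e^{3S/4}e^{-V/(4\Lambda)}\,d\nu^{\otimes w}.
\]
The points with all coordinates at atoms contribute at most $2^w$ to the integral. Otherwise, choose a coordinate in the Lebesgue part, drop its term from $V$, and integrate it first. This gives at most $4/3$. Each other coordinate gives at most $2+8\Lambda\le10\Lambda$. The integral is therefore at most $2^w+\frac43w(10\Lambda)^{w-1}$. By (\ref{eq:Pw}), there is an absolute constant $K_0$ such that
\[
\frac{\Pr(E_\cw\cap F_\cw)}{P_w}\le K_0^w\left(\frac\Lambda a\right)^{w-1}\le4K_0^2\,\frac\Lambda a\,2^{-w},
\]
where we assume $\Lambda/a\le1/(2K_0)$.

Combining the two cases with (\ref{eq:heavy}) and (\ref{eq:conflict}) yields
\[
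\delta(a)\le K\,2^{-d}\,\frac\Lambda a\le K\left(\frac{\lambda_0}a+\frac{2^{-d}}{Ga_0}\right).
\]
If $a_0\le1$, then Lemmas \ref{le:single}(c) and \ref{le:spec} give $1/a_0\le K\sqrt d$. Hence $2^{-d}/a_0\le K$ for all $a_0$, and $\delta(a)\le K/G$.

\end{document}
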